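# The rate–distortion function of decentralized sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

The columns of an approximately low-rank matrix are held by separate nodes, and each node must compress its column without knowing the principal subspaces. We determine how many bits this takes, including the leading constant. For Gaussian columns whose PCA errors are at most those of a spectrum $\lambda$, the optimal tradeoff between rate and distortion per column is the curve
$$R(s)=\frac12\sum_j\log(1+s\lambda_j),\qquad D(s)=\sum_j\frac{\lambda_j}{1+s\lambda_j},$$
once the effective rank exceeds a polylogarithmic threshold. No sketch, linear or not, does better, even if the decoder is given the covariance. A polynomial-time code attains the curve without being given the covariance, provided the number of columns exceeds the number of rows by a logarithmic factor. Decentralization is therefore free for a flat rank-$r$ spectrum. For a noisy rank-$r$ matrix, it raises the cost of a $(1+\gamma)$-approximation to PCA from order $r\log(1/\gamma)$ to order $r/\gamma$ bits per column.

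## 1 Introduction

Data that lie near a low-dimensional subspace can be compressed by finding the principal components and spending bits on them alone. This is impossible when the data points $x_1,\dots,x_{d_2}\in\mathbb R^{d_1}$ are recorded at different sites, since no site can see the subspace. Srinivasa, Lee, Junge and Romberg [1] showed that compression is still possible. Each site sends a few random projections of its vector, and a convex program estimates $X=[x_1,\dots,x_{d_2}]$ from all of them.

The purpose of such a scheme is to save communication, and its natural competitor is PCA. This raises two questions. How much communication does the best decentralized scheme need, and how much is lost by not knowing the subspace? A count of linear measurements does not settle either, because it ignores precision and says nothing about other encoders. We answer both by counting bits and allowing arbitrary encoders.

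### 1.1 Decentralized codes

A *decentralized code* consists of a shared random seed $\omega$ independent of $X$, encoders $f_i(\cdot,\omega):\mathbb R^{d_1}\to\{1,\dots,M_i\}$, and a decoder that computes $\widehat X$ from $\omega$ and the messages $f_i(x_i,\omega)$. Its *rate* is $B=d_2^{-1}\sum_i\log M_i$. Logarithms are natural, so rates are in nats. Quantized linear sketches are a special case.

We describe approximate low rank by the error that PCA leaves at each rank. Given $\lambda_1\ge\dots\ge\lambda_{d_1}\ge0$ with $\lambda_1>0$, let
$$\mathcal C(\lambda)=\Big\{\Sigma\succeq0:\ \sum_{j>k}\lambda_j(\Sigma)\le\sum_{j>k}\lambda_j\ \text{ for all }k\ge0\Big\}.$$
This class places no restriction on eigenvectors. A code may depend on $\lambda$, and its *distortion* is
$$\Delta=\sup_{\Sigma\in\mathcal C(\lambda)}\frac1{d_2}\,\mathbb E\|\widehat X-X\|_F^2,\qquad x_1,\dots,x_{d_2}\ \text{i.i.d. }\mathcal N(0,\Sigma).$$

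For $\Sigma\in\mathcal C(\lambda)$ and any differentiable, concave, nondecreasing $\varphi$,
$$\sum_j\varphi(\lambda_j(\Sigma))\le\sum_j\varphi(\lambda_j).\tag{1}$$
To see this, bound each term by the tangent at $\lambda_j$ and sum by parts.

### 1.2 Main result

For $s\ge0$ put
$$R(s)=\frac12\sum_j\log(1+s\lambda_j),\qquad D(s)=\sum_j\frac{\lambda_j}{1+s\lambda_j}.\tag{2}$$

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that the following holds for all $d_1,d_2,\lambda$ and $s>0$. Let $\ell=\log(d_1+d_2+sD(0))$.*

*(a) Every decentralized code with $\Delta\le(1-\epsilon)D(s)-C_\epsilon\ell^6/s$ has*
$$B\ge(1-\epsilon)R(s)-C_\epsilon\ell^6.$$
*This remains true if the decoder is given $\Sigma$.*

*(b) If $d_2\ge C_\epsilon(d_1+\ell)\ell$, there is a decentralized code with*
$$\Delta\le(1+\epsilon)D(s)+C_\epsilon\ell/s,\qquad B\le(1+\epsilon)R(s)+C_\epsilon\ell^2.$$
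*With probability at least $1-e^{-10\ell}$, the bound on $\Delta$ also holds for the squared error of every column. Each encoder uses $O_\epsilon(Bd_1)$ arithmetic operations. The decoder uses $O_\epsilon((B+\ell d_1)d_1d_2)$ operations and $O_\epsilon(\ell)$ eigendecompositions of size $d_1$.*

The quantity $sD(s)=\sum_j s\lambda_j/(1+s\lambda_j)$ is the effective rank at resolution $1/s$, and $R(s)\ge sD(s)/2$. All additive terms are therefore negligible when $sD(s)\gg\ell^6$, and then (2) is the optimal tradeoff. The effective rank may be a vanishing fraction of $d_1$.

If everyone knows $\Sigma$, the benchmark is PCA followed by reverse water-filling [2]. It has rate $\frac12\sum_j\log_+(\lambda_j/\theta)$ and distortion $\sum_j\min(\lambda_j,\theta)$. By (1) with $\varphi(u)=\min(u,\theta)+\theta\log_+(u/\theta)$, the spectrum $\lambda$ is the worst case in $\mathcal C(\lambda)$ for this benchmark too.

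The following examples compare the two. In each, $d_1\to\infty$, $d_1\log d_1\ll d_2\le d_1^{O(1)}$ and $\log^6d_1\ll r\ll d_1$. The parameters $\delta,\gamma,\sigma$ are fixed.

- **Flat spectrum.** Let $\lambda$ consist of $r$ ones followed by zeros. The least rate for distortion $\delta r$, with $\delta<1$, is $(1+o(1))\frac r2\log(1/\delta)$. This equals the benchmark, so not knowing the subspace costs nothing to first order.

- **Low rank plus noise.** Replace the zeros by equal eigenvalues with sum $\sigma^2r$, which is then the error of rank-$r$ PCA. For $\gamma\sigma^2<1$, the least rate for distortion $(1+\gamma)\sigma^2r$ is
$$(1+o(1))\,\frac r2\Big(\log\frac1{\gamma\sigma^2}+\frac1\gamma-\sigma^2\Big).$$
The benchmark has only the logarithmic term. Every decentralized code thus has an exponentially worse dependence on $1/\gamma$.

- **Power law.** For $\lambda_j=j^{-2}$ and distortion $1/r$, the least rate is $(1+o(1))\pi^2r/4$, against $2r$ for the benchmark. The price of decentralization is the factor $\pi^2/8$.

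The code does not need Gaussian data. For a matrix $\Sigma\succeq0$, write $S_t=I+t\Sigma$ and consider the conditions
$$\|S_t^{-1}x_i\|^2+t\|\Sigma S_t^{-1}\|_F^2\le g(t),\qquad x_i^\top S_t^{-1}x_i\le\mu\,g(t)\qquad(1\le i\le d_2).\tag{3}$$
When $\Sigma=XX^\top/d_2$, both left sides average over $i$ to $\operatorname{tr}(\Sigma S_t^{-1})$. So (3) is an incoherence condition, and $g$ takes the place of $D$.

**Theorem 2.** *Let $\epsilon\in(0,1)$, $\mu\ge1$ and $s>0$. Let $g:[0,s]\to(0,\infty)$ be continuous with $tg(t)$ nondecreasing, and put $\ell=\log(d_1+d_2+sg(0))$. There is $C=C_{\epsilon,\mu}$ such that, if $d_2\ge C(d_1+\ell+sg(s)\ell)\ell$, some decentralized code of rate*
$$B\le\frac{1+\epsilon}2\int_0^sg(t)\,dt+C\ell^2$$
*has the following property. For every fixed $X$ that satisfies (3) on $[0,s]$ with $\Sigma=XX^\top/d_2$, with probability at least $1-e^{-10\ell}$,*
$$\max_i\|\hat x_i-x_i\|^2\le(1+\epsilon)g(s)+C\ell/s.$$
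*The running times are as in Theorem 1, with constants depending also on $\mu$.*

### 1.3 Related work

The column-wise model and its mixed-norm estimator come from [1]. Lee et al. [3] showed that this estimator is minimax optimal up to logarithms, for Gaussian sketches at low signal-to-noise ratio. Vaswani [4] analyzes a fast iterative decoder for exactly low-rank matrices. These results count real measurements of a prescribed form, up to constant or logarithmic factors. Theorem 1 optimizes over all encoders and identifies the constant.

Coding with information available only to the decoder is the problem of Wyner and Ziv [5]. Their formula is an optimization over auxiliary variables. Theorem 1(a) may be read as evaluating it when the side information is a random eigenbasis. The distributed Karhunen–Loève transform [6] instead assumes a known covariance.

The curve (2) is familiar as the additive rate–distortion function, which is the performance of an additive Gaussian test channel; see [7]. Harbuzova, Ordentlich and Polyanskiy [8] showed that random codebooks achieve it in a different problem, where the source is white and only the encoder knows the distortion metric. They also proved that it lies within $0.11$ bit per dimension of water-filling. With Theorem 1, this bounds the price of decentralization for rank-$r$ spectra by $0.11r$ bits per column, up to the error terms of the theorem. To our knowledge, both the converse and the efficient code for the decentralized problem are new.

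Our code builds on several earlier ideas.

- Mayekar, Suresh and Tyagi [9] quantize a vector efficiently given a guess at the decoder. We need such a quantizer with the sharp constant at low rate, and we build it from shared sampling and hashing as in [10].
- Kipnis and Reeves [11] couple quantization error to Gaussian noise.
- Coarse-to-fine decoding of periodic measurements appears in [12], and decoding such measurements under an unknown covariance appears in [13].
- The accounting $R(s)=\frac12\int_0^sD(t)\,dt$ is the I-MMSE relation [14].

## 2 Properties of sketches under an unknown rotation

Let $z\sim\mathcal N(0,\operatorname{diag}(\nu_1,\dots,\nu_n))$ with all $\nu_j>0$. Let $U$ be an independent, uniformly random $d_1\times n$ matrix with orthonormal columns. For an arbitrary encoder $f$, set
$$\mathcal Y=(U,\omega,f(Uz,\omega)),\qquad e=z-\mathbb E[z\mid\mathcal Y],\qquad c_j=\mathbb Ee_j^2,\qquad p_j=1/\nu_j.$$
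Water-filling would make $c_j$ the same on all strong components. An encoder that does not know $U$ is constrained by an exact identity.

**Lemma 1.** *For all $j\ne k$,*
$$c_j-c_k=(p_k-p_j)\,\mathbb E[e_jz_j\,e_kz_k].$$

Suppose all $c_j>0$. Let $s_j=1/c_j-p_j\ge0$, the precision that the message adds to component $j$. Since $\mathbb E[e_jz_j]=c_j$, the identity becomes
$$s_k-s_j=(p_k-p_j)\operatorname{Cov}\Big(\frac{e_jz_j}{c_j},\frac{e_kz_k}{c_k}\Big).\tag{4}$$

Thus the divided differences of $s_j$ against $p_j$ are the off-diagonal entries of a positive semidefinite matrix. This is the structure behind Loewner's theory of monotone matrix functions [15]. It suggests that $s_j$ increases with $p_j$, so that the encoder cannot favor strong components. The best it can then do is to make all $s_j$ equal, which gives (2).

The diagonal of that matrix is not given by (4). The next lemma shows that the diagonal matters little if the spectrum contains a fine grid.

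**Lemma 2.** *Let $V\ge1$ and $h>0$. Let $J\ge m\ge2$ be integers with $w:=mh\le1/V$. Suppose that real numbers $a_j,b_j$ and Hilbert space vectors $\chi_j$ satisfy $\|\chi_j\|^2\le V$ and*
$$\sinh\frac{b_k-b_j}2=\langle\chi_j,\chi_k\rangle\,\sinh\frac{a_k-a_j}2\qquad(j\ne k).$$
*Suppose also that the $a_j$ lie in $[a,a+Jh]$ and include $a,a+h,\dots,a+Jh$. Then $a_j\le a_k$ implies*
$$b_k-b_j\ge-2Vw-Jh\Big(\frac V{m-1}+V^3w^2\Big).$$

Lemmas 1 and 2, and Lemma 3 below, are proved in the supplementary material.

## 3 Fast algorithm for decentralized coding

### 3.1 One refinement step

The basic step lets a decoder with a good guess of $x$ obtain a noisy copy of $x$. The cost depends on the error of the guess, although the encoder never sees the guess.

**Lemma 3.** *For $\epsilon,\eta\in(0,\frac12]$ there are $C,c>0$ with the following property. For all $\tau,g>0$ there is an encoder, using shared randomness, that maps $x\in\mathbb R^{d_1}$ to at most $(1+14\epsilon)\tau g/2+C$ nats. From this message and any fixed guess $\hat x$, a randomized decoder computes*
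$$y=x+\tau^{-1/2}\xi+\theta\,(x-\hat x),$$
*where $\xi\sim\mathcal N(0,I)$ exactly and $\theta$ is a random scalar. If $\|x-\hat x\|^2\le g$, then $\mathbb P(|\theta|>\eta)\le4e^{-c\tau g}$. Both sides use $O_{\epsilon,\eta}(d_1)$ operations per nat.*

### 3.2 The full code

We describe the code in the notation of Theorem 2, with $\epsilon\le\frac12$. Put
$$\eta=\frac{\epsilon}{1000\sqrt\mu},\qquad\delta=30\eta,\qquad\kappa=C_1\ell,$$
where $C_1=C_1(\epsilon,\mu)$ is large. Let $K$ be the least positive integer with $s(1+\epsilon)^{1-K}\le1/g(0)$, so that $K=O_\epsilon(\ell)$. Set $t_0=0$, and for $1\le k\le K$ set
$$t_k=s(1+\epsilon)^{k-K},\qquad\tau_k=t_k-t_{k-1},\qquad g_k=(1+\epsilon)\Big(g(t_k)+\frac\kappa{t_k}\Big).$$
Finally, let $g_0=\kappa/t_1$.

Each node sends $K$ messages at once. The $k$th is that of Lemma 3 with parameters $(\tau_k,g_{k-1})$. All messages use independent randomness.

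The decoder alternates between reading the next message and learning a better linear filter. It draws disjoint random groups $T_1,\dots,T_{2K}$ of $N=\lfloor d_2/(2K)\rfloor$ columns each. Define $\psi(u)=(1-(1+\delta)/u)_+$, with $\psi(0)=0$.

**Algorithm 1.** Start with $\hat x_i^0=0$. For $k=1,\dots,K$:

1. For $i\notin T_1\cup\dots\cup T_{k-1}$, decode the $k$th message with the guess $\hat x_i^{k-1}$ to get $y_i^k$. Put $\bar y_i^k=t_k^{-1}\sum_{l\le k}\tau_ly_i^l$.
2. Form $\widehat S_k=\frac{t_k}N\sum_{i\in T_k}\bar y_i^k(\bar y_i^k)^\top$ and $F_k=\psi(\widehat S_k)$, applying $\psi$ to the eigenvalues.
3. For $i\notin T_1\cup\dots\cup T_k$, put $\hat x_i^k=F_k\bar y_i^k$.

This estimates the columns outside $T_1\cup\dots\cup T_K$. A second run on the same messages, with $T_{K+1},\dots,T_{2K}$, estimates the rest. The running times in Theorem 1 follow directly from this description.

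For $k\ge2$ and $t\in[t_{k-1},t_k]$, monotonicity of $tg(t)$ gives $g(t_{k-1})\le(1+\epsilon)g(t)$. Hence $\sum_k\tau_kg_{k-1}\le(1+\epsilon)^2\int_0^sg+K\kappa$, and
$$B\le\frac{1+O(\epsilon)}2\int_0^sg(t)\,dt+O_{\epsilon,\mu}(\ell^2).\tag{5}$$

## 4 Proofs of the theorems

It suffices to prove each statement for $\epsilon\le\frac12$, with an absolute multiple of $\epsilon$ in place of $\epsilon$.

### 4.1 Lower bound on the rate

Rescale so that $s=1$, and write $R=R(1)$ and $D=D(1)$. In this subsection let
$$\ell_0=\log\frac{2+\lambda_1}\epsilon,\quad V=C_0\ell_0,\quad\eta=\frac{\epsilon^2}6,\quad m=\Big\lceil\frac{3V^2}\eta\Big\rceil+1,\quad w=\frac\eta{6V^2},\quad h=\frac wm,$$
where $C_0\ge2$ is a large absolute constant. Let $n_0=\lceil\ell_0/h\rceil+m+1$, so that $n_0=O_\epsilon(\ell^5)$. We prove that
$$\Delta<(1-2\epsilon)D-n_0-1\quad\Longrightarrow\quad B\ge(1-2\epsilon)R-n_0\ell_0-1,\tag{6}$$
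which gives Theorem 1(a). Assume the hypothesis of (6).

**Step 1: a hard spectrum.** Let $E$ be the sum of the $\lambda_j$ that are smaller than $\epsilon$. Replace these eigenvalues by $\lfloor E/\epsilon\rfloor$ copies of $\epsilon$, followed by zeros. No tail sum increases, because removing $i$ of the old small eigenvalues leaves at least $(E-i\epsilon)_+$.

The old small eigenvalues contributed at most $E$ to each of $D$ and $2R$. The new ones contribute at least $(1-\epsilon)E-\epsilon$ to each. Every eigenvalue contributes less than $1$ to $D$, so the hypothesis of (6) forces more than $n_0$ nonzero eigenvalues to remain.

Let $\lambda^*\ge\epsilon$ be the $(n_0+1)$st largest of them, and put $J=\lceil h^{-1}\log(\lambda^*/\epsilon)\rceil+m$. Then $J<n_0$. Replace the $n_0$ largest eigenvalues by the numbers $\lambda^*e^{-ih}$, $0\le i\le J$, and by zeros. This only lowers eigenvalues, so every covariance with the resulting spectrum lies in $\mathcal C(\lambda)$.

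Call the nonzero eigenvalues $\nu_1,\dots,\nu_n$. They lie in $[\lambda^*e^{-Jh},\lambda^*]$. Since $Jh\le\log(\lambda^*/\epsilon)+2w$, we have $\nu_j\ge\epsilon/2$ and $Jh\le V$. The values of (2) at $s=1$ for this spectrum satisfy
$$D_\nu\ge(1-\epsilon)D-n_0-1,\qquad R_\nu\ge(1-\epsilon)R-n_0\ell_0-1.\tag{7}$$
In particular, $\Delta<(1-\epsilon)D_\nu$.

**Step 2: reduction to one column.** Take $\Sigma=U\operatorname{diag}(\nu)U^\top$ with $U$ uniformly random, and reveal $U$ to the decoder. Given $U$ and $\omega$, the other messages are independent of $x_i$, so they do not help to estimate it.

Pick $i$ uniformly at random. With probability $e^{-\ell_0}$, decided by an independent coin, replace the $i$th message by a constant. Include $i$ and the coin in $\omega$. We are now in the setting of Section 2 with $z=U^\top x_i$, and
$$c_j\ge e^{-\ell_0}\nu_j,\qquad\sum_jc_j\le\Delta+e^{-\ell_0}\sum_j\nu_j\le\Delta+\epsilon D_\nu<D_\nu.\tag{8}$$
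The coordinates of $z$ are independent Gaussians, independent of $(U,\omega)$. The scalar rate–distortion bound [2] therefore gives
$$B\ge I(z;\mathcal Y)\ge\sum_jI(z_j;\mathcal Y)\ge\frac12\sum_j\log\frac{\nu_j}{c_j}.\tag{9}$$

**Step 3: strong components are not favored.** By Jensen's inequality, $\mathbb Ee_j^8\le C\nu_j^4$. Split on the event $z_j^2\le4\ell_0\nu_j$ and apply Cauchy–Schwarz on its complement. With (8), this yields
$$\mathbb E[e_j^2z_j^2]\le4\ell_0\nu_jc_j+C\nu_j^2e^{-\ell_0}\le V\nu_jc_j.$$

Let $\bar p=2/\epsilon$, so that $p_j\le\bar p$. Define
$$a_j=\log p_j,\qquad b_j=\log(\bar p+s_j),\qquad\chi_j=\sqrt{\frac{p_j}{\bar p+s_j}}\Big(\frac{e_jz_j}{c_j}-1\Big)\in L^2.$$
Then $\|\chi_j\|^2\le V(p_j+s_j)/(\bar p+s_j)\le V$. Dividing (4) by $2\sqrt{(\bar p+s_j)(\bar p+s_k)}$ gives the identity assumed in Lemma 2, and Step 1 supplies the grid. Each of the three error terms in that lemma is at most $\eta/3$. Hence $\bar p+s_k\ge e^{-\eta}(\bar p+s_j)$ whenever $p_j\le p_k$. In particular,
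$$p_j\le p_k\ \text{ and }\ s_j\ge1\quad\Longrightarrow\quad s_k\ge1-\eta(\bar p+1)\ge1-\epsilon/2.\tag{10}$$

**Step 4: comparison with equal precisions.** Let $q_j=1/(p_j+1)$, so that $\sum_jq_j=D_\nu$. By (8), some $s_j$ exceeds $1$. Let $q^*$ be the largest $q_j$ among such indices.

If $q_j>q^*$, then $s_j\le1$ and so $c_j\ge q_j$. If $q_j\le q^*$, then (10) gives $c_j\le q_j+\epsilon q_j^2$. In both cases
$$(c_j-q_j)\Big(\frac1{q^*}-\frac1{q_j}\Big)\ge-\epsilon q_j.$$
Sum over $j$ and use $\sum_j(c_j-q_j)<0$ to get
$$\sum_j\log\frac{q_j}{c_j}\ge\sum_j\Big(1-\frac{c_j}{q_j}\Big)\ge-\epsilon D_\nu\ge-2\epsilon R_\nu.$$
Since $\frac12\sum_j\log(\nu_j/q_j)=R_\nu$, inequality (9) gives $B\ge(1-\epsilon)R_\nu$. Together with (7), this proves (6). ∎

### 4.2 Upper bound on the decoding error

We return to the parameters of Section 3.2. We use two standard Gaussian bounds [16].

- For a standard Gaussian vector $\xi$ and fixed $v,A$, with probability at least $1-e^{-u}$,
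$$\|v+A\xi\|\le(\|v\|^2+\|A\|_F^2)^{1/2}+\sqrt{2u}\,\|A\|.\tag{11}$$
- For $N\ge d_1$, the singular values of a $d_1\times N$ standard Gaussian matrix lie within $\sqrt{d_1}+\sqrt{2u}$ of $\sqrt N$ with probability at least $1-2e^{-u}$.

A subscript $T$ selects the columns in $T$.

**Lemma 4.** *Fix $X$, the groups, and any $\Sigma\succeq0$. Suppose that (3) holds at $t_0,\dots,t_K$, that $N\ge C_{\epsilon,\mu}(d_1+\ell)$, and that every group $T$ satisfies*
$$-\eta(\Sigma+I/s)\preceq X_TX_T^\top/N-\Sigma\preceq\eta(\Sigma+I/s).\tag{12}$$
*Then, with probability at least $1-e^{-11\ell}$, every column is decoded with squared error at most $g_K$.*

*Proof.* The two runs are symmetric, so consider the first. Write $e_i^k=x_i-\hat x_i^k$. Lemma 3 gives
$$\bar y_i^k=x_i+\frac{\bar\xi_i^k}{\sqrt{t_k}}+h_i^k,\qquad\bar\xi_i^k=\sum_{l\le k}\sqrt{\frac{\tau_l}{t_k}}\,\xi_i^l,\qquad h_i^k=\frac1{t_k}\sum_{l\le k}\tau_l\theta_i^le_i^{l-1}.$$
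Let $E^k,\Xi^k,H^k$ be the matrices with columns $e_i^k,\bar\xi_i^k,h_i^k$. Put $Z^k=\sqrt{t_k}\,S_{t_k}^{-1/2}X$. Since $t_k(\Sigma+I/s)\preceq S_{t_k}$, condition (12) gives
$$\|Z_T^k(Z_T^k)^\top/N-(I-S_{t_k}^{-1})\|\le\eta,\qquad\|Z_T^k\|\le\sqrt{2N}.\tag{13}$$

**The good event.** Condition on the randomness of the columns in $T_1\cup\dots\cup T_k$. This fixes $F_1,\dots,F_k$. Through step 1 of stage $k+1$, the other columns are then processed independently. Each guess depends only on that column's earlier randomness. By Lemma 3, the vectors $\xi_i^l$ produced for these columns are independent standard Gaussians.

It follows that $\bar\xi_i^k$ is standard Gaussian and independent of $F_k$ for $i\notin T_1\cup\dots\cup T_k$. It also follows that $\Xi_{T_j}^k$ is a standard Gaussian matrix for $j\ge k$. Both facts hold whether or not the earlier stages succeeded.

Take $u=C\ell$ with $C$ large, and then choose $C_1$ so that $\kappa/u$ is large. In particular, $\kappa\ge4u/\epsilon$. A union bound shows that, with probability at least $1-\frac12e^{-11\ell}$, the following hold at every stage $k$. Here $t=t_k$ and $S=S_{t_k}$.

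1. $|\theta_i^k|\le\eta$ whenever $\|e_i^{k-1}\|^2\le g_{k-1}$.
2. $\|\Xi_T^k(\Xi_T^k)^\top/N-I\|\le\eta$ and $\|Z_T^k(\Xi_T^k)^\top\|\le\eta N$ for $T=T_k,\dots,T_K$.
3. $\|S^{-1}x_i-F_k\bar\xi_i^k/\sqrt t\|\le(\|S^{-1}x_i\|^2+\|F_k\|_F^2/t)^{1/2}+\sqrt{2u/t}$ for $i\notin T_1\cup\dots\cup T_k$.

Item 1 uses Lemma 3 and $\tau_kg_{k-1}\ge\epsilon\kappa$. Item 2 uses the singular value bound, applied to $\Xi_T^k$ and to its restriction to the row space of $Z_T^k$. Item 3 uses (11) and $0\preceq F_k\preceq I$.

**Induction.** On this event we show that, for $0\le k\le K$,
$$\|e_i^k\|^2\le g_k\quad(i\notin T_1\cup\dots\cup T_k),\qquad\|E_{T_j}^k\|\le5\sqrt{N/t_{k+1}}\quad(k<j\le K).\tag{14}$$
For $k=0$ this follows from $\|x_i\|^2\le g(0)\le1/t_1$.

Assume (14) at all stages before $k$. Write $t=t_k$, $S=S_{t_k}$ and $F=F_k$. We have $\sum_{l\le k}\tau_l/\sqrt{t_l}\le2\sqrt t$, and $t_lg_{l-1}\le(1+\epsilon)tg_k$ for $l\le k$. Item 1 therefore gives, for the columns and groups processed at stage $k$,
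$$\|h_i^k\|\le3\eta\sqrt{g_k},\qquad\|H_{T_j}^k\|\le10\eta\sqrt{N/t}\quad(k\le j\le K).\tag{15}$$

*The filter.* Let $T=T_k$. By (13) and item 2, the singular values of $N^{-1/2}(Z_T^k+S^{-1/2}\Xi_T^k)$ lie within $4\eta$ of $1$. Adding $\sqrt{t/N}\,S^{-1/2}H_T^k$ moves them by at most $10\eta$. Hence
$$(1-\delta)S\preceq\widehat S_k\preceq(1+\delta)S.$$
Put $W=(1+\delta)\widehat S_k^{-1}$. Then $S^{-1}\preceq W\preceq(1+3\delta)S^{-1}\preceq(1+3\delta)I$. The matrix $I-F$ is $W$ with its eigenvalues capped at $1$, so $W/(1+3\delta)\preceq I-F\preceq W$. Consequently
$$\|S^{1/2}(I-F)S^{1/2}-I\|\le3\delta,\qquad\|F\|_F\le\|I-S^{-1}\|_F=t\|\Sigma S^{-1}\|_F.\tag{16}$$
The second bound compares the ordered eigenvalues of $W$ and $S^{-1}$.

*The new errors.* We have $e_i^k=(I-F)x_i-F\bar\xi_i^k/\sqrt t-Fh_i^k$. Item 3, together with (3), (15) and (16), gives
$$\|e_i^k\|\le\sqrt{g(t)}+\sqrt{2u/t}+3\delta\sqrt{\mu g(t)}+3\eta\sqrt{g_k}.$$
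The first two terms satisfy
$$\big(\sqrt{g(t)}+\sqrt{2u/t}\big)^2\le\Big(1+\frac\epsilon2\Big)\Big(g(t)+\frac{4u}{\epsilon t}\Big)\le\Big(1-\frac\epsilon6\Big)^2g_k.$$
The last two sum to at most $93\eta\sqrt{\mu g_k}\le(\epsilon/6)\sqrt{g_k}$. Thus $\|e_i^k\|^2\le g_k$.

For $k<j\le K$, the same decomposition with (13), (15), (16) and item 2 gives
$$\|E_{T_j}^k\|\le\big((1+3\delta)\sqrt2+\sqrt2+10\eta\big)\sqrt{N/t}\le5\sqrt{N/t_{k+1}}.$$
This proves (14), and the case $k=K$ is the lemma. ∎

### 4.3 Fixed and Gaussian matrices

**Proof of Theorem 2.** Put $v_i=(\Sigma+I/s)^{-1/2}x_i$. By (3), $\|v_i\|^2\le\mu sg(s)$, and the average of $v_iv_i^\top$ is at most $I$. The matrix Bernstein inequality remains valid for sampling without replacement [17]. It shows that a random group violates (12) with probability at most
$$2d_1\exp\Big(-\frac{c\eta^2N}{\mu sg(s)}\Big).$$
By the assumption on $d_2$, all groups satisfy (12) except with probability $e^{-11\ell}$. Lemma 4 and (5) complete the proof. ∎

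**Proof of Theorem 1(b).** Let $\ell$ be as in Theorem 1. Put $u=C_\epsilon\ell$ and $b(t)=\min(D(0),1/t)$. Use the code with $\mu=1$ and
$$g(t)=(1+\epsilon)D(t)+\frac{4u}\epsilon\,b(t).$$
The function $tg(t)$ is nondecreasing. The logarithm $\log(d_1+d_2+sg(0))$ lies between $\ell$ and $\ell+\log(2+4u/\epsilon)$, so it is $O_\epsilon(\ell)$.

Let $\Sigma\in\mathcal C(\lambda)$. Both left sides of (3) have expectation $\operatorname{tr}(\Sigma S_t^{-1})$, which is at most $D(t)$ by (1). Also $\|\Sigma S_t^{-2}\|\le\|\Sigma S_t^{-1}\|\le b(t)$. Apply (11) to $S_t^{-1}x_i$ and to $S_t^{-1/2}x_i$. This shows that (3) fails for a given $i$ and $t$ with probability at most $2e^{-u}$.

The singular value bound gives (12) for each group, with the same failure probability. For large $C_\epsilon$, a union bound and Lemma 4 show that, with probability at least $1-e^{-10\ell}$, every column has squared error at most
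$$g_K\le(1+\epsilon)^2D(s)+O_\epsilon(\ell/s).$$

To bound the expectation, project each estimate onto the ball of radius $\sqrt{g(0)}$. On the good event this ball contains $x_i$, so the error does not increase. By Cauchy–Schwarz, the bad event contributes $O(g(0)e^{-5\ell})=O_\epsilon(1/s)$.

Finally, $\int_0^sD=2R(s)$ and $\int_0^sb\le1+\ell$, so (5) gives the stated rate. ∎

## 5 Discussion

An encoder that does not know the principal components can, at best, give them all the same added precision. Equal precision is optimal for a flat spectrum. It is costly when a long tail of weak components absorbs bits, and Theorem 1 measures this cost for every spectrum of sufficient effective rank.

The results have limits. The code needs the envelope $\lambda$ or $g$, much as the estimator of [1] needs its two norm bounds. Its guarantee holds for each fixed matrix, whereas that of [1] is uniform. The constant in its running time is exponential in a power of $1/\epsilon$. We also leave open the exact tradeoff for $d_2\asymp d_1$, where describing the subspace should take a constant share of the bits.

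## References

[1] R. S. Srinivasa, K. Lee, M. Junge, J. Romberg. Decentralized sketching of low-rank matrices. NeurIPS, 2019.

[2] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., Chapter 10. Wiley, 2006.

[3] K. Lee, R. S. Srinivasa, M. Junge, J. Romberg. Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205.

[4] N. Vaswani. Efficient federated low rank matrix recovery via alternating GD and minimization: a simple proof. arXiv:2306.17782.

[5] A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.

[6] M. Gastpar, P. L. Dragotti, M. Vetterli. The distributed Karhunen–Loève transform. *IEEE Trans. Inf. Theory*, 2006.

[7] J. Østergaard, R. Zamir. Incremental refinement using a Gaussian test channel. ISIT, 2011.

[8] A. Harbuzova, O. Ordentlich, Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.

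[9] P. Mayekar, A. T. Suresh, H. Tyagi. Wyner-Ziv estimators: efficient distributed mean estimation with side information. arXiv:2011.12160.

[10] M. Braverman, A. Rao. Information equals amortized communication. FOCS, 2011.

[11] A. Kipnis, G. Reeves. Gaussian approximation of quantization error for estimation from compressed data. arXiv:2001.03243.

[12] P. Boufounos. Hierarchical distributed scalar quantization. SampTA, 2011.

[13] E. Romanov, O. Ordentlich. Blind unwrapping of modulo reduced Gaussian vectors: recovering MSBs from LSBs. *IEEE Trans. Inf. Theory*, 2021.

[14] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[15] R. Bhatia. *Matrix Analysis*, Chapter V. Springer, 1997.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[17] D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.

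# Supplementary material

## A Proof of Lemma 1

For a positive definite $P$, let $C(P)$ be the covariance of $z-\mathbb E[z\mid\mathcal Y]$ when $z\sim\mathcal N(0,P^{-1})$. The encoder is kept fixed. For orthogonal $Q$, the matrices $UQ$ and $U$ have the same law and determine each other. Hence
$$C(QPQ^\top)=Q\,C(P)\,Q^\top.\tag{17}$$

Take $P=\operatorname{diag}(p_1,\dots,p_n)$. Let $\Omega$ have entries $\Omega_{jk}=1$, $\Omega_{kj}=-1$ and zeros elsewhere, and put $P_t=e^{t\Omega}Pe^{-t\Omega}$. Write $\mathbb E_t$ and $\hat z_t$ for the expectation and posterior mean under $P_t$. Throughout, $e=z-\hat z_0$.

The likelihood ratio with respect to $t=0$ is $\Lambda_t=\exp(-z^\top(P_t-P)z/2)$. Its derivative at $0$ is $-(p_k-p_j)z_jz_k$. By orthogonality of the posterior mean,
$$\mathbb E[ee^\top\Lambda_t]=C(P_t)+\mathbb E_t[(\hat z_t-\hat z_0)(\hat z_t-\hat z_0)^\top].$$
Bayes' rule gives $\hat z_t-\hat z_0=\mathbb E[e(\Lambda_t-1)\mid\mathcal Y]/\mathbb E[\Lambda_t\mid\mathcal Y]$. By conditional Cauchy–Schwarz,
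$$\mathbb E_t\|\hat z_t-\hat z_0\|^2\le\mathbb E\big[\|e\|^2(\Lambda_t-1)^2/\Lambda_t\big]=O(t^2).$$
Here we used that $e$ has all moments and that $|\log\Lambda_t|\le C|t|\,\|z\|^2$. The same facts justify differentiating under the expectation, so
$$\frac d{dt}C(P_t)_{jk}\Big|_{t=0}=-(p_k-p_j)\,\mathbb E[e_je_kz_jz_k].$$
By (17), this derivative equals $(\Omega C(P)-C(P)\Omega)_{jk}=c_k-c_j$. ∎

## B Proof of Lemma 2

Since $V\sinh x\le\sinh(Vx)$ for $x\ge0$, the hypothesis gives
$$|b_k-b_j|\le V|a_k-a_j|.\tag{18}$$
Choose one index at each grid point $a+ih$, and write $\beta_i$ and $\phi_i$ for its values of $b$ and $\chi$.

For $|x|\le1$ we have $1\le\sinh(x)/x\le1+x^2$. With (18), this shows that for $0<v-u\le m$,
$$\langle\phi_u,\phi_v\rangle\le\frac{\beta_v-\beta_u}{(v-u)h}+V^3w^2.$$
Expanding $\|\phi_{i+1}+\dots+\phi_{i+m}\|^2\ge0$ for $0\le i\le J-m$ gives
$$0\le mV+m(m-1)V^3w^2+2\sum_{1\le u<v\le m}\frac{\beta_{i+v}-\beta_{i+u}}{(v-u)h}.\tag{19}$$

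Given $a_j\le a_k$, choose $0\le i_0\le i_1\le J-m$ with $a_j\in a+[i_0h,i_0h+w]$ and $a_k\in a+[i_1h,i_1h+w]$. Telescoping and (18) give
$$\sum_{i_0\le i<i_1}(\beta_{i+v}-\beta_{i+u})=\sum_{u\le l<v}(\beta_{i_1+l}-\beta_{i_0+l})\le(v-u)(b_k-b_j+2Vw).$$
Summing (19) over $i_0\le i<i_1$ therefore yields
$$0\le J\big(mV+m(m-1)V^3w^2\big)+\frac{m(m-1)}h\,(b_k-b_j+2Vw).$$
Rearranging proves the lemma. ∎

## C Proof of Lemma 3

Rescale so that $g=\epsilon$, which leaves $\tau g$ unchanged. Append a coordinate equal to $\epsilon$ to $x$, and a coordinate equal to $0$ to $\hat x$. It is discarded at the end. Now $e=x-\hat x$ always satisfies $\|e\|\ge\epsilon$. If the original guess had squared error at most $g$, then $\|e\|^2\le\epsilon+\epsilon^2$, and we call the guess *valid*.

Put $\rho^2=1+\epsilon+2\epsilon^2\le2$. Let $L\ge\epsilon^{-2}$ be a large integer depending on $\epsilon$ and $\eta$, and let $M=\lceil\rho^Le^{\epsilon^2L}\rceil$.

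**One block.** The shared randomness consists of a standard Gaussian $L\times(d_1+1)$ matrix $A$ and a list of independent uniform points on the torus $\mathbb R^L/(4\sqrt L\,\mathbb Z^L)$. Each point carries an independent uniform label in $\{1,\dots,M\}$. The length of the list depends only on $L$. It is chosen so that a given ball of radius $\sqrt L$ is missed with probability at most $1/L$.

The encoder sends the label of the first point within distance $\sqrt L$ of $Ax$, or the label $1$ if there is none. The decoder finds the first point with that label within distance $\rho\sqrt L$ of $A\hat x$. It writes this point as $A\hat x+v$ with $\|v\|\le\rho\sqrt L$, and sets $v=0$ if there is none.

Let $\bar e=e/\|e\|$, $\gamma=A\bar e$ and $\Pi=I-\bar e\bar e^\top$. By translation invariance of the list, the law of $v$ given $A$ depends only on $Ae$. Thus $A\Pi$ is independent of $(\gamma,v)$, for every guess.

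**Bias of one block.** Suppose the guess is valid. For the analysis, extend the list indefinitely. Its first point in the encoder's ball is $Ax+w$, where $w$ is uniform in the ball of radius $\sqrt L$ and independent of $A$. We have $v=Ae+w$ unless one of three events occurs.

- That point lies beyond the finite list. This has probability at most $1/L$.
- $\|Ae+w\|^2>\rho^2L$. Since $1+\|e\|^2\le\rho^2-\epsilon^2$, Chebyshev's inequality bounds this probability by $O(\epsilon^{-4}/L)$.
- An earlier point in the decoder's ball has the same label. The expected number of earlier points in that ball is at most the volume ratio $\rho^L$. So this has probability at most $e^{-\epsilon^2L}$.

Let $\beta=\langle\gamma,v\rangle/L$. Since $|\beta|\le\rho\|\gamma\|/\sqrt L$, it is subgaussian with an absolute constant. Outside the three events it equals $\langle\gamma,Ae+w\rangle/L$, which has mean $\|e\|$ and bounded second moment. By Cauchy–Schwarz, for $L$ large enough,
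$$\big|\mathbb E\beta-\|e\|\big|\le\eta\epsilon/3.\tag{20}$$

**Combining blocks.** Use $m=\lceil\tau\rho^2/L\rceil$ independent blocks. The number of nats is
$$m\log M\le\Big(\frac{\tau\rho^2}L+1\Big)L\Big(\frac\epsilon2+3\epsilon^2\Big)\le(1+14\epsilon)\frac{\tau g}2+C.$$
Each block takes $O_{\epsilon,\eta}(d_1)$ operations.

Put $\sigma^2=\sum_l\|v_l\|^2/(mL)^2$, so that $\sigma^2\le1/\tau$. The decoder draws a standard Gaussian vector $\xi'$ and returns
$$y=\hat x+\frac1{mL}\sum_{l=1}^mA_l^\top v_l+\sqrt{1/\tau-\sigma^2}\;\xi'.$$

Let $\zeta=\langle\xi',\bar e\rangle$. Conditionally on $\zeta$ and all pairs $(\gamma_l,v_l)$, the vector $\Pi(y-x)$ has law $\mathcal N(0,\Pi/\tau)$. Hence
$$\xi=\sqrt\tau\,\Pi(y-x)+\zeta\bar e$$
is standard Gaussian, for every guess. The remainder $y-x-\tau^{-1/2}\xi$ equals $\theta e$, where
$$\theta\|e\|=\frac1m\sum_l\beta_l-\|e\|+\Big(\sqrt{1/\tau-\sigma^2}-\tau^{-1/2}\Big)\zeta.$$

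Suppose the guess is valid and $|\theta|>\eta$. By (20) and $\|e\|\ge\epsilon$, at least one of $|m^{-1}\sum_l\beta_l-\mathbb E\beta|$ and $|\zeta|/\sqrt\tau$ exceeds $\eta\epsilon/3$. Since $m\ge\tau/L$, subgaussian concentration bounds each of these probabilities by $2e^{-c\tau g}$, with $c=c(\epsilon,\eta)$. ∎
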